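# HOW MUCH OF A NEAREST NEIGHBOR TRAINING SET CAN BE DISCARDED EFFICIENTLY? A SHARP NP-HARDNESS THRESHOLD IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

A centroid based Nearest Neighbor classifier stores a subset of its training set that still classifies every training point correctly. Suppose that $n^\alpha$ of the $n$ points would suffice, where $0<\alpha<1$ is fixed. In any metric space, a simple polynomial time algorithm then discards $\Omega(n^{1-\alpha})$ points. We prove that this exponent is optimal unless P = NP. For every fixed $\varepsilon>0$, it is NP-hard to discard more than $n^{1-\alpha+\varepsilon}$ points, even for two classes in three dimensional Euclidean space. In particular, it is NP-hard in the worst case to remove one percent of a training set that can be represented by $n^{0.01}$ of its points.

## 1. INTRODUCTION

Nearest Neighbor (NN) classification predicts the bioactivity of a compound from the most similar compound whose activity is known. Its time and memory requirements grow with the training set. It is therefore common to retain only some training points, called centroids, and to judge a selection method by the percentage that it retains.

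**Centroid selection.** Let $T$ be a set of $n$ labeled points in a metric space. A nonempty $S\subseteq T$ is *consistent* if every point of $T$ has a nearest point of $S$ in its own class. The Combinatorial Centroid Selection (CCS) problem of Dao *et al.* [1] asks for a smallest consistent set, whose size we denote by OPT. It is also known as Minimum Consistent Subset and as Nearest Neighbor Condensing.

**Known algorithms.** In machine learning, Hart [2] and Angiulli [3] gave heuristics that add misclassified points until none remain. Dao *et al.* use linear programming, and obtain an $O(\log n)$ approximation for the variant in which one class is kept entirely. In computational geometry, Biniaz *et al.* [4] solve the problem in linear time on a line, and in time $n^{O(\sqrt{\mathrm{OPT}})}$ in the plane. Other methods bound their output in terms of the number of border points [5], or the margin and doubling dimension [6]. These bounds can be trivial even when OPT is small.

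**Known lower bounds.** CCS is NP-hard in the plane, with three classes [7] and with two [8]. For general metrics, Dao *et al.* proved logarithmic hardness of approximation. Gottlieb *et al.* [6] raised this to $2^{(\log n)^{1-o(1)}}$, the strongest published factor that we know of. Ganian *et al.* [9] recently gave lower bounds for exact algorithms in graph metrics. These results leave a basic question unanswered: if a training set is highly redundant, can an efficient algorithm remove a noticeable part of it?

**Our contributions.** We answer this question in the negative, assuming P $\ne$ NP, and determine the exponent of the number of points that can be removed. If $\mathrm{OPT}\le k$, then $\lfloor n/(k+1)\rfloor$ points can be discarded in polynomial time (Lemma 2.1). Our main result, Theorem 4.1, is that for fixed $\alpha\in(0,1)$ and $\varepsilon>0$ it is NP-hard to distinguish

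$$\mathrm{OPT}\le n^{\alpha}\qquad\text{from}\qquad \mathrm{OPT}\ge n-n^{1-\alpha+\varepsilon},$$

for two classes in Euclidean $\mathbb R^3$. Hence both the number of points retained and the number discarded are NP-hard to approximate within $n^{1-\varepsilon}$. The same results hold for binary descriptor arrays of polynomial length, under any Minkowski distance of finite order.

The main difficulty is that almost every point of a negative instance must be indispensable. This includes the auxiliary points of the reduction. In a positive instance, almost all of them must be classified correctly by very few centroids. We handle the first requirement with a tree of tests that also protects the points implementing the tests. For the second, we place all gadgets, at all scales, along one small family of half-planes.

Several ingredients come from earlier work. Naming partial solutions by hash values, and checking every hash function, follows Marx [10]. Lemma 2.2 is the folded Reed–Solomon argument of Guruswami, Umans and Vadhan [11], which builds on [12]. We also use the small-bias sets of [13]. Dispersers and self-composition have been used to amplify gaps for monotone problems in [14, 15]. Our mesh adapts the gadget of [6] in which choosing one pair of oppositely labeled twins forces all the others.

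## 2. Methods

We begin with the algorithm, which works for any metric and any number of classes.

**Lemma 2.1.** *If $\mathrm{OPT}\le k$, a consistent set omitting at least $\lfloor n/(k+1)\rfloor$ points can be found in polynomial time.*

**Proof.** Partition $T$ into $k+1$ groups of nearly equal size. For each group, start with its complement $S$. While $S$ is nonempty and misclassifies some point $p$, remove a point $c\in S$ nearest to $p$.

One of the groups misses an optimal set $O$. In that run, $O\subseteq S$ throughout. Indeed, if $c\in O$, then $O$ contains a point of the class of $p$ that is at least as near as $c$, so $p$ was not misclassified. This run therefore ends with a consistent set. If $k$ is unknown, we try every value. □

The rest of this section develops the combinatorial part of the lower bound.

**Rule systems.** A *rule* is an implication $x\to y_1\vee\dots\vee y_m$ between Boolean variables, with *premise* $x$. We allow $m=0$, written $x\to\emptyset$, which forbids $x$. A *solution* of a system is a set of true variables that satisfies every rule and contains a designated *start* variable. A union of solutions is a solution. The *length* of a system is its number of variables plus the number of occurrences of variables in rules.

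Fix an integer $s\ge3$. Let $\Phi$ be a 3-CNF formula with $N$ variables and at most $N$ clauses. By padding, we assume that $N$ is sufficiently large in terms of $s$. Choose a prime $q\in[N^s,2N^s]$ and a generator $\gamma$ of $\mathbb F_q^*$, and put $u=q^s$. For $x\in\{0,1\}^N$ and $y\in\mathbb F_q$, let

$$f_x(X)=\sum_{i=1}^N x_iX^{i-1},\qquad H_y(x)=\big(f_x(y),f_x(\gamma y),\dots,f_x(\gamma^{s-1}y)\big)\in\mathbb F_q^s .$$

**Lemma 2.2.** *If $A\subseteq\mathbb F_q^s$ and $|A|<u/q^2$, then fewer than $u$ strings $x$ satisfy $H_y(x)\in A$ for all $y$.*

**Proof.** Let $D=\lfloor q/(sN)\rfloor$. Then $D^s\ge u/(2sN)^s\ge u/q^2>|A|$. So some nonzero polynomial $Q(Y_1,\dots,Y_s)$, of degree less than $D$ in each variable, vanishes on $A$. For a string $x$ as in the statement, the polynomial $Q(f_x(X),\dots,f_x(\gamma^{s-1}X))$ has degree less than $q$ and vanishes on $\mathbb F_q$. It is therefore zero.

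Let $\zeta$ be a root of $X^{q-1}-\gamma$ in an extension field. Since $\zeta^{q^i}=\gamma^i\zeta$, it has $q-1$ distinct conjugates. Thus distinct strings give distinct values $f_x(\zeta)$. Moreover $f_x(\gamma^i\zeta)=f_x(\zeta)^{q^i}$, so each string under consideration gives a root of $Q(Z,Z^q,\dots,Z^{q^{s-1}})$. As $D\le q$, this polynomial is nonzero and has degree less than $u$. □

**Lemma 2.3.** *In polynomial time one can construct a system of length at most $2u^{10}$, with output variables $\mathrm{out}(b)$ for $b\in\mathbb F_q^s$, such that:*

*(a) if $\Phi$ is satisfiable, some solution has at most $q^2$ true outputs;*

*(b) otherwise, every solution has at least $u/q^2$ true outputs.*

**Proof.** Choose a prime $p$ with $N(N+1)^2u^2<p\le u^3$. For $\theta\in\mathbb F_p$, the *name* of $x$ is $g_\theta(x)=\sum_i x_i\theta^{i-1}\in\mathbb F_p$.

We use at most $2q$ linear maps into $\mathbb F_q^s$, called *views*. Each $H_y$ is a view. Each clause of $\Phi$ also gives a view, which lists the bits of its variables, padded with zeros.

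Create a variable $R(\theta,v,i,a,b)$ for all $\theta,a\in\mathbb F_p$, views $v$, indices $0\le i\le N$ and $b\in\mathbb F_q^s$. With $e_i$ the $i$-th unit vector, the rules are as follows.

1. $\mathrm{start}\to\bigvee_{a,b}R(\theta,H_0,N,a,b)$, for every $\theta$.
2. $R(\theta,v,i,a,b)\to\bigvee_{b'}R(\theta,v',i,a,b')$, for every view $v'$.
3. $R(\theta,v,i,a,b)\to R(\theta,v,i-1,a,b)\vee R(\theta,v,i-1,a-\theta^{i-1},b-v(e_i))$, for $i\ge1$.
4. $R(\theta,H_y,i,a,b)\to\mathrm{out}(b)$.
5. $R(\theta,v,0,a,b)\to\emptyset$, unless $(a,b)=(0,0)$.
6. $R(\theta,v,N,a,b)\to\emptyset$, if $v$ is the view of a clause and $b$ is not a satisfying pattern for it.

There are at most $u^8$ variables $R$. Each is the premise of at most $2q+3$ rules with at most $u$ conclusions. The length bound follows.

Say that $x\in\{0,1\}^N$ *explains* $R(\theta,v,i,a,b)$ if $x$ is zero after position $i$, $g_\theta(x)=a$ and $v(x)=b$. For (a), take a satisfying assignment. For each $i$, make true the variables of index $i$ explained by its prefix of length $i$, padded with zeros. Add the start variable and the outputs required by rule 4. There are at most $(N+1)q\le q^2$ such outputs.

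For (b), suppose that a solution has a set $A$ of fewer than $u/q^2$ true outputs. Call $x$ *good* if $H_y(x)\in A$ for all $y$. Let $\mathcal X$ consist of the zero string and all strings within Hamming distance one of a good string. By Lemma 2.2, $|\mathcal X|\le(N+1)u$. Two distinct strings have equal names for fewer than $N$ values of $\theta$. We can therefore fix $\theta$ such that $g_\theta$ is injective on $\mathcal X$.

We show by induction on $i$ that each true $R(\theta,v,i,a,b)$ is explained by a good string. First, each is explained by some $x\in\mathcal X$. For $i=0$ this follows from rule 5, and for $i\ge1$ from rule 3 and the induction hypothesis. Next, for each $y$, rule 2 gives a true variable $R(\theta,H_y,i,a,b')$. It is also explained by a member of $\mathcal X$ with name $a$, which must be $x$. By rule 4, $H_y(x)=b'\in A$. So $x$ is good.

By rules 1 and 2, some name $a$ has a true variable of index $N$ for every view. By injectivity, a single string explains all of them. By rule 6, that string satisfies $\Phi$. □

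The next lemma forces almost all outputs, with an adjustable number of exceptions.

**Lemma 2.4.** *For each integer $0\le r\le s$, one can construct in polynomial time a system $\Sigma_r$ of length at most $u^{11}$, with $u$ distinguished variables called ports, such that:*

*(a) if $\Phi$ is satisfiable, some solution has at most $q^{r+6}$ true ports;*

*(b) otherwise, every solution has at most $q^{s-r}$ false ports.*

**Proof.** Let $e=\lceil(r+3)/2\rceil$, and let $\mathrm{Tr}$ be the trace from $\mathbb F_{q^e}$ to $\mathbb F_q$. Consider the multiset

$$\Gamma=\big\{(\mathrm{Tr}(\omega),\mathrm{Tr}(\omega t),\dots,\mathrm{Tr}(\omega t^{s-1})):\ \omega,t\in\mathbb F_{q^e}\big\}.$$

To the system of Lemma 2.3, add the rules $\mathrm{out}(b)\to\mathrm{port}(b+g)$ for all $b\in\mathbb F_q^s$ and $g\in\Gamma$. Since $|\Gamma|\le q^{r+4}$, (a) holds.

For nonzero $c\in\mathbb F_q^s$, the mean of $\exp(2\pi i\langle c,g\rangle/q)$ over $\Gamma$ equals the fraction of $t$ with $\sum_j c_jt^{j-1}=0$. This is at most $sq^{-e}$. Let $\delta_1$ and $\delta_2$ be the densities of the true outputs and the false ports. No true output is carried to a false port by an element of $\Gamma$. Fourier expansion, Cauchy–Schwarz and Parseval's identity therefore give

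$$0\ge\delta_1\delta_2-sq^{-e}\sqrt{\delta_1\delta_2}.$$

In case (b) we have $\delta_1\ge q^{-2}$, and so $\delta_2\le s^2q^{2-2e}\le q^{-r}$. □

**Tree systems.** The internal variables of $\Sigma_r$ far outnumber its ports, and Lemma 2.4 does not force them. We remedy this by recursion.

A *tree system* is a rooted tree in which every node has its own variables and rules. A node may also have *links*, which are rules $x\to y$ with $x$ in the node and $y$ in one of its children. The root has a start variable. The *width* is at most $W$ if every node has at most $W$ children and length at most $W$.

A *solution* consists of a set of true variables and a set of *full* nodes, subject to three conditions:

- The start variable is true.
- All variables of a full node are true, and all its children are full.
- Every node that is not full satisfies all its rules, including its links.

The *cost* is the number of nodes whose subtree contains a true variable. The *defect* is the number of nodes that are not full.

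**Lemma 2.5.** *For each integer $0\le z_0\le s^2$, one can construct in polynomial time a tree system with $q^{s^2}$ leaves and width at most $u^{12}$, such that:*

*(a) if $\Phi$ is satisfiable, some solution has cost at most $q^{s^2-z_0+7s}$;*

*(b) otherwise, every solution has defect at most $q^{z_0+2s}$.*

**Proof.** Take the complete $u$-ary tree of height $s$. A node of height $h$ has test variables $\tau_z$ for $-1\le z\le sh$. It has the rule $\tau_{-1}\to\emptyset$, so $\tau_{-1}$ is true exactly when the node is full. For $h\ge1$ and each $z\ge0$, put $z^*=\min\{z,s(h-1)\}$ and add the following.

(i) If $z\le s(h-1)$, link $\tau_z$ to the variable $\tau_z$ of every child.

(ii) For each $z'$ with $\max\{-1,z-s\}\le z'<z^*$, take a private copy of $\Sigma_{s-z+z'}$. Let $\tau_z$ imply its start variable. Link its $c$-th port to the variable $\tau_{z'}$ of the $c$-th child.

The start variable is $\tau_{z_0}$ at the root. Each node has $O(s^3)$ copies, so the width is at most $u^{12}$.

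For (a), we show that $\tau_z$ can be made true at height $h$ with cost at most $q^{7h}u^hq^{-z}$ within the subtree. For $z=-1$, make the subtree full, at cost at most $2u^h$. For $h=z=0$ the cost is one.

In the other cases, use the solutions of Lemma 2.4(a) in the at most $s$ copies belonging to $\tau_z$. In each child, take the union of the inductive solutions for the tests demanded of it. The copy for $z'$ contributes at most

$$q^{s-z+z'+6}\cdot q^{7(h-1)}u^{h-1}q^{-z'}=q^{7h-1}u^hq^{-z}.$$

The same quantity bounds the contribution of (i), and that of the node itself. Since $s+2\le q$, the claim follows.

For (b), we show that if $\tau_z$ is true at height $h$, then the subtree has defect at most $q^{2h+z}$. This is clear for full nodes and for leaves. So assume that $h\ge1$ and the node is not full, which implies $z\ge0$.

Give each non-full child a *level*: the least $m\in\{0,\dots,z^*-1\}$ for which its $\tau_m$ is true, or $z^*$ if there is none. A child of level $m$ has defect at most $q^{2(h-1)+m}$. For $m<z^*$ this is the induction hypothesis. For $m=z^*=z$ it follows from (i) and the induction hypothesis. For $m=z^*=s(h-1)$, the bound is at least the size of the child's subtree.

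At a child of level $m$, the variable $\tau_{m-1}$ is false. Hence there are at most $q^{z-m+1}$ such children. This follows from Lemma 2.4(b) when $m-1\ge z-s$, and otherwise from $u\le q^{z-m+1}$. The defect is thus at most

$$1+(z^*+1)\,q^{2h+z-1}\le q^{2h+z}.\qquad\square$$

## 3. Data Sets

We now turn a tree system of width at most $W\ge250$ into a training set in $\mathbb R^3$. Put

$$B=4W,\qquad \sigma=B^{-3},\qquad \lambda=B^{-7}.$$

**Pages and stations.** For $1\le j\le B$, *page* $j$ is the open half-plane that leaves the $x$-axis in the unit direction $(0,B^2-j^2,2Bj)/(B^2+j^2)$. Its unit normal is $\mathbf n_j=(0,-2Bj,B^2-j^2)/(B^2+j^2)$. Consecutive pages form angles between $1/B$ and $2/B$, and any two pages form an angle of at most $\pi/2$.

A point of a page has coordinates $(x,\rho)$, where $\rho>0$ is its distance from the axis. For points on pages at angle $\varphi$, the squared distance is

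$$(x-x')^2+\rho^2+\rho'^2-2\rho\rho'\cos\varphi. \tag{1}$$

A *station* is a rational location on a page together with a rational interval $[a,b]$, $a<b$. The distance between stations is the distance between their locations. A station $A$ *covers* $A'$ if they lie on the same page and the midpoint of the interval of $A$ belongs to the interval of $A'$.

**Lemma 3.1.** *Given stations at distinct locations, one can replace each by two points of opposite classes, in polynomial time, so that:*

*(a) every consistent set is a union of stations, and each unselected station is covered by at least one of its nearest selected stations;*

*(b) a nonempty union of stations is consistent if each unselected station is covered by all of its nearest selected stations.*

**Proof.** First shift the locations parallel to the axis, by amounts small enough to preserve all strict comparisons between distances. Choose the shifts one at a time, so that the $x$-coordinates are distinct and no location is equidistant from two others. Each condition excludes at most two values of the current shift, so polynomially many candidate values suffice.

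Replace a station on page $j$, with shifted location $\ell$ and interval $[a,b]$, by a class 1 point $\ell+\mu a\,\mathbf n_j$ and a class 2 point $\ell+\mu b\,\mathbf n_j$. Choose $\mu>0$ so small that:

- the two points of a station are each other's unique nearest neighbors;
- from either point, the other stations appear in the order of their shifted distances;
- the bisector plane of a station leaves both points of any station on another page strictly on one side.

All data are rational, so polynomially many bits suffice for the shifts and for $\mu$.

By the first property, a consistent set contains both points of a station or neither. By the second, both points of an unselected station $A'$ are classified by a single selected station $A$, which is among those nearest to $A'$. The bisector of $A$ is parallel to its page, at an offset of $\mu$ times its midpoint. With the third property, this shows that both points of $A'$ are classified correctly exactly when $A$ covers $A'$. □

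**Blocks.** Replace each rule $x\to y_1\vee\dots\vee y_m$ having $m\ge2$ by $x\to y_1'\vee\dots\vee y_m'$ and the rules $y_i'\to y_i$, where the $y_i'$ are new variables. Solutions transfer in both directions with the same cost and defect. A node now has at most $B/2$ rules, and fewer than $B$ variables and children together.

Assign the variables and children of a node distinct *positions* $l\in\{1,\dots,B-1\}$, so that the conclusions of each rule are consecutive. Position $0$ is vacant. Write $\xi_l=2+l/B$.

Each node receives a *block* of stations, described in local units. At depth $i$, coordinates are multiplied by $\sigma^i$ and measured from the node's origin on the axis, and intervals are multiplied by $100^{-i}$. A child in position $l$ has its origin at the parent's point $(\xi_l,0)$.

Table 1. The stations of a block, in local units

| Kind | Location | Pages | Interval | Midpoint |
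|---|---|---|---|---|
| Guard | $(0,1-\sigma)$ | all | $[-2,2]$ | $0$ |
| Variable in position $l$ | $(\xi_l,\sigma)$ | all | $[-2,4]$ | $1$ |
| Relay | $(0,1)$ | see below | $[-4,2]$ | $-1$ |
| Even mesh station | $(a\lambda,b\lambda)$, $a+b$ even | all | $[-2,12]$ | $5$ |
| Odd mesh station | $(a\lambda,b\lambda)$, $a+b$ odd | all | $[-12,2]$ | $-5$ |

The mesh occupies all points of $\lambda\mathbb Z^2$ in $[2\lambda,10]\times[11\sigma,10]$. A block, together with the guards of its children, has at most $B^{16}$ points.

In the units of a node $\nu$, its whole subtree lies in $[0,10]\times(0,10]$ and has diameter less than $18$. The subtree of its child in position $l$ lies in $[\xi_l,\xi_l+10\sigma]\times(0,10\sigma]$. Since positions are $B^2\sigma$ apart, we have the following separation property.

(S) *In the units of $\nu$, every station outside its subtree is either a mesh station of an ancestor, with $\rho\ge11$, or at distance more than $100$ from the subtree.*

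**Relays and witnesses.** Give the rules of a node distinct pages. Nodes at even depth use the first $B/2$ pages, and nodes at odd depth use the rest.

On the page of a rule, the block has a relay, an *entry witness* aimed at the position of the premise, and an *exit witness*. The exit witness is aimed at the positions of the conclusions, or at position $0$ if there are none.

For a link $x\to y$, the exit witness is instead aimed at the position of the child. On the same page, the child receives a relay and an exit witness aimed at $y$.

Finally, on page $B$, the root receives a relay and an exit witness aimed at the start variable. This *start relay* has the special interval $[-3/2,-1/2]$.

Witnesses are modified mesh stations. To aim at positions $l_1,\dots,l_2$, put

$$\xi=\tfrac12(\xi_{l_1}+\xi_{l_2}),\qquad a=\tfrac12(\xi_{l_2}-\xi_{l_1}),\qquad w=(\xi,\eta),\qquad \Delta=(\eta-\sigma)^2+a^2 .$$

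Choose $\eta$ so that the squared distance from $w$ to the relay is $\Delta+\sigma^2$ for an exit witness, and $\Delta-\sigma^2$ for an entry witness. This linear equation gives

$$\eta=\frac{\xi_{l_1}\xi_{l_2}+1-\sigma^2\mp\sigma^2}{2-2\sigma}\in(2,6).$$

The exit witness is an even mesh station within $2\lambda$ of $w$, with its interval changed to $[-1/2,12]$. The entry witness is an odd mesh station within $2\lambda$ of $w$, with its interval changed to $[-12,1/2]$. Thus relays do not cover exit witnesses of their block, and variables do not cover entry witnesses of their block.

The *targets* of an exit witness are the stations at $(\xi_l,\sigma)$, $l_1\le l\le l_2$, on its page. They are variable stations or, in the parent of a link, the child's relay. Position $0$ gives no target.

**Lemma 3.2.** *Consider a witness of $\nu$, and the stations on its page in the subtree of $\nu$, excluding the mesh of $\nu$.*

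*(a) From an entry witness, these appear in the strict order: the relay, the premise, the guard, then all others.*

*(b) From an exit witness, the targets are strictly nearer than the relay. All other stations are strictly farther than the relay, except possibly mesh stations of a child at which the witness is aimed.*

**Proof.** We first compute squared distances from $w$.

- For the positions aimed at, the points $(\xi_l,\sigma)$ have squared distance at most $\Delta$. For an entry witness, the premise has exactly $\Delta$.
- The guard exceeds the relay by $2\sigma(\eta-1)+\sigma^2$, which lies between $2\sigma$ and $11\sigma$.
- A variable or a subtree in any other position has squared distance at least
$$(a+B^{-1}-10\sigma)^2+(\eta-10\sigma)^2\ge\Delta+B^{-2}-128\sigma\ge\Delta+800\sigma .$$
- If the witness is aimed at a child, then $a=0$. Apart from that child's relay and mesh, its subtree has $\rho\le\sigma-\sigma^2$. The squared distance is therefore at least $(\eta-\sigma+\sigma^2)^2\ge\Delta+3\sigma^2$.

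All the claimed comparisons thus hold at $w$ with margin at least $\sigma^2$. Two of these stations are less than $15$ apart. Moving $w$ by at most $2\lambda$ changes the difference of their squared distances by at most $60\lambda<\sigma^2$. □

**From consistent sets to solutions.** A consistent set could evade a rule by selecting its witness. The next lemma shows that this requires keeping the whole subtree.

**Lemma 3.3.** *A consistent set containing a mesh station of $\nu$ contains every station in the subtree of $\nu$.*

**Proof.** We apply Lemma 3.1(a) four times.

The stations nearest to a mesh station are its grid neighbors on the same page, at distance $\lambda$. In particular, other pages are at distance at least $11\sigma\sin(1/B)>\lambda$. Grid neighbors have opposite parity and do not cover each other, even when they are witnesses. So on each page the mesh is selected entirely or not at all.

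Suppose that the mesh is selected on one page but not on an adjacent page. The station $(5,5)$ of the latter has a selected station within distance $10/B<1$. On its own page, all stations within distance $1$ belong to the unselected mesh. No nearest selected station covers it, a contradiction. So the mesh is selected on every page.

A guard or relay has a mesh station at distance $2\lambda$, and a variable station has one at distance $10\sigma$. No other kind of station on the same page is that close. Mesh midpoints have absolute value at least $5$, so they cover none of these stations. Hence the whole block is selected.

Finally, consider the mesh station $(5,10)$ of a child, in the child's units. A selected mesh station of $\nu$ lies at distance $1$. Its midpoint has absolute value at least $500$ in these units, so it covers no station of the child. Every other station on that page within distance $1$ belongs to the child's mesh. So some mesh station of the child is selected, and we continue by induction. □

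**Lemma 3.4.** *Every consistent set $S$ yields a solution of the tree system whose defect is at least $(n-|S|)/B^{16}$.*

**Proof.** Declare a node full if one of its mesh stations is selected. By Lemma 3.3, its descendants are full and its block lies in $S$. This gives the bound on the defect.

The stations of one variable are within $2\sigma$ of each other, and none has another station of its own page that close. By Lemma 3.1(a), either all of them are selected or none is. Declare the variable true in the first case.

Let $\nu$ be a node that is not full. No mesh station of $\nu$ or of an ancestor is selected. By (S), Lemma 3.1(a) and Lemma 3.2, two statements hold in its block:

- If the premise of a rule is selected, so is its relay. Otherwise, no nearest selected station would cover the entry witness.
- If a relay is selected, so is a target of its exit witness, or a mesh station of the child at which that witness is aimed. Otherwise, no nearest selected station would cover the exit witness.

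These statements give every rule within $\nu$. For a link $x\to y$ with $x$ true, either the child is full, or its relay is selected and the second statement applies in the child. In both cases $y$ is true.

No other station covers the start relay, so it is selected. Hence the start variable is true, either because the root is full or by the second statement. □

**From solutions to consistent sets.** Since all blocks use the same pages, one set of guards can classify an entire unused subtree.

**Lemma 3.5.** *A solution of cost $c$ yields a consistent set of at most $B^{16}c$ points.*

**Proof.** Call a node *open* if it is not full and its subtree contains a true variable. Select the blocks of all full nodes, and the start relay. For each open node, also select:

- its guards and the guards of its children;
- all stations of its true variables;
- the relays of its rules with true premise, including the child's relay in the case of a link.

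The size bound follows. We verify the condition of Lemma 3.1(b) for an unselected station $A$ on page $j$. If the node of $A$ is open, call it $\nu$. Otherwise let $\nu$ be the highest non-open node on the path from that node to the root. The guards of $\nu$ are selected, and the meshes of its ancestors are not. By (S), the selected stations nearest to $A$ lie in the subtree of $\nu$.

They also lie on page $j$. A selected guard, variable or mesh station on another page has a selected copy on page $j$, which is strictly nearer by (1). For a selected relay on another page, the guard of its block on page $j$ is selected. Let $\rho$ and $\rho'$ be the distances of $A$ and the relay from the axis. By (1), the squared distance to the relay exceeds that to the guard by

$$2\rho\rho'(1-\sigma-\cos\varphi)+\rho'^2\big(1-(1-\sigma)^2\big).$$

This is positive, since $1-\cos\varphi\ge1/(3B^2)>\sigma$.

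If $\nu$ is not open, only its guards are selected in its subtree. Their midpoint $0$ belongs to the interval of $A$.

Suppose that $\nu$ is open. In its units, the selected stations of its block have midpoints in $\{-1,0,1\}$. Those of its descendants have midpoints of absolute value less than $0.06$. Coverage can therefore fail in only two ways.

- *$A$ is an entry witness, and a variable of $\nu$ is nearest.* If the premise is true, the relay is selected and is nearer than every variable. If it is false, the guard is nearer than every selected variable.
- *$A$ is an exit witness, and the relay of $\nu$ is nearest.* Since we started from a solution, a target is selected whenever the relay is. That target is nearer.

By Lemma 3.2, neither case occurs. □

## 4. Results

**The threshold.** Combining the two constructions gives the main theorem.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $0<\varepsilon<\alpha$. For a training set of $n$ rational points in Euclidean $\mathbb R^3$ with two classes, it is NP-hard to distinguish between the following cases:*

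*(a) some consistent set has at most $n^\alpha$ points;*

*(b) every consistent set has at least $n-n^{1-\alpha+\varepsilon}$ points.*

**Proof.** Choose an integer $s\ge410/\varepsilon$, and put $z_0=\lceil(1-\alpha)s^2\rceil+207s$. Since $\alpha s\ge410$, we have $z_0\le s^2$. Given $\Phi$, construct the tree system of Lemma 2.5, and then the training set of Section 3 with $W=u^{12}$. As $s$ is constant, this takes polynomial time. We have

$$n\ge q^{s^2},\qquad B^{16}\le u^{200}=q^{200s}.$$

If $\Phi$ is satisfiable, Lemmas 2.5(a) and 3.5 give a consistent set of size at most

$$q^{s^2-z_0+207s}\le q^{\alpha s^2}\le n^\alpha .$$

If $\Phi$ is unsatisfiable, Lemmas 2.5(b) and 3.4 show that every consistent set $S$ satisfies

$$n-|S|\le q^{z_0+202s}\le q^{(1-\alpha)s^2+410s}\le n^{1-\alpha+\varepsilon}.\qquad\square$$

In case (a), Lemma 2.1 discards $\Omega(n^{1-\alpha})$ points. So, unless P = NP, the best exponent achievable in polynomial time is exactly $1-\alpha$. This holds in general metric spaces and in Euclidean space of every dimension $d\ge3$.

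**Approximation factors.** The two ends of the range of $\alpha$ settle the two natural objectives.

**Corollary 4.2.** *Assume P $\ne$ NP, and fix $\varepsilon\in(0,1)$. For two classes in Euclidean $\mathbb R^3$, no polynomial time algorithm can do any of the following on all inputs:*

*(i) find a consistent set of at most $(1-\varepsilon)n$ points whenever $\mathrm{OPT}\le n^\varepsilon$ and $n$ is sufficiently large;*

*(ii) approximate OPT within a factor $n^{1-\varepsilon}$;*

*(iii) approximate $n-\mathrm{OPT}$ within a factor $n^{1-\varepsilon}$.*

**Proof.** The instances of Theorem 4.1 can be made arbitrarily large. Taking $\alpha=\varepsilon/2$ and error $\varepsilon/4$ separates $\mathrm{OPT}\le n^{\varepsilon/2}$ from $\mathrm{OPT}\ge n-n^{1-\varepsilon/4}$. This proves (i) and (ii). Taking $\alpha=1-\varepsilon/4$ and error $\varepsilon/4$ separates $n-\mathrm{OPT}\ge n/2$ from $n-\mathrm{OPT}\le n^{\varepsilon/2}$. This proves (iii). □

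**Binary descriptors.** Consistency depends only on the order of the distances, so the results carry over to binary arrays.

**Corollary 4.3.** *Theorem 4.1 and Corollary 4.2 also hold for binary descriptor arrays of polynomial length, under $L_p$ for any $1\le p<\infty$.*

**Proof.** For distinct training points $x,y$, let $w_{xy}$ be the number of pairs at distance greater than $d(x,y)$. Create $w_{xy}$ coordinates in which only $x$ and $y$ have a one. Add private coordinates so that every array has the same number $M>\max w_{xy}$ of ones. The new distance is $(2M-2w_{xy})^{1/p}$, which preserves all comparisons and ties. □

## 5. Conclusion

When $n^\alpha$ centroids suffice, about $n^{1-\alpha}$ points can be removed by dividing the training set into groups and trying to drop each group in turn. Unless P = NP, no polynomial time method improves this exponent on all inputs, even with two classes and three Euclidean descriptors. This applies to every polynomial time method whose output is consistent, including those based on linear programming.

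The result concerns the worst case. Our instances have very small margins, and they do not contradict the reductions observed on chemical data in [1]. They show that any guarantee of such reductions must rest on more than a small optimum and a bounded dimension. Our construction needs three dimensions, and it does not determine the threshold in the plane.

## References

1. P. Dao, F. Hormozdiari, H. Jowhari, S. C. Sahinalp, K. Byler, A. Cherkasov and Z. Cataltepe. Improved small molecule activity determination via centroid nearest neighbors classification.
2. P. E. Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 14(3):515–516, 1968.
3. F. Angiulli. Fast condensed nearest neighbor rule. In *ICML*, 2005.
4. A. Biniaz, S. Cabello, P. Carmi, J.-L. De Carufel, A. Maheshwari, S. Mehrabi and M. Smid. On the minimum consistent subset problem. arXiv:1810.09232.
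5. A. Flores-Velazco and D. Mount. Guarantees on nearest-neighbor condensation heuristics. arXiv:1904.12142.
6. L.-A. Gottlieb, A. Kontorovich and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. In *NIPS*, 2014. arXiv:1404.3368.
7. G. Wilfong. Nearest neighbor problems. In *Symposium on Computational Geometry*, 1991.
8. K. Khodamoradi, R. Krishnamurti and B. Roy. Consistent subset problem with two labels. In *CALDAM*, pages 131–142, 2018.
9. R. Ganian, M. Vasilakis and S. Wietheger. Improved learning with structure: fine-grained complexity of minimum consistent subset. arXiv:2607.28240, 2026.
10. D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1), 2013.
11. V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.
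12. V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. *IEEE Transactions on Information Theory*, 54(1), 2008.
13. N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost k-wise independent random variables. *Random Structures and Algorithms*, 3(3), 1992.
14. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.
15. M. Alekhnovich, S. Buss, S. Moran and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1), 2001.
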